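# Analysis of the Necessary Path Elimination Window for Trellis Codes over Binary Symmetric Channels, and High-Rate Codes That Approach It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Early elimination speeds up the maximum-likelihood sequential decoding algorithm (MLSDA) by deleting any top path that lags $\Delta$ levels behind the deepest expanded node. Shieh, Chen and Han used random coding to find windows $\Delta$ that are sufficient. This work asks how far the window can be shortened by a better choice of code.

We consider the binary symmetric channel with crossover probability $\epsilon$, at rates $R$ between the cutoff rate and the capacity $C$, in the limit of long windows and polynomially long blocks. We prove two lower bounds on the window needed for a given error probability. They hold for every trellis code, linear or not, in which the branches leaving a node have distinct labels. We then construct convolutional codes that asymptotically meet the first bound as $\epsilon\to0$, provided $C-R\gg\epsilon\log\log(1/\epsilon)$. The second bound shows that this is impossible when $C-R\ll\epsilon$. Near capacity, the new codes need a window shorter than that of the usual random ensemble by a factor that can reach $(\log(1/\epsilon))^{1-o(1)}$, and no code gains more than $O(\log(1/\epsilon))$.

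**Index Terms**

Sequential decoding, early elimination, converse bounds, error exponents, tensor product codes

## I. Introduction

Practical decoders for convolutional codes look back over only a limited part of the trellis. For the Viterbi algorithm, Forney [6] found a sufficient truncation window by comparing the exponent of the truncation error with the maximum-likelihood exponent $E_c(R)$ of Viterbi [7].

The MLSDA of Han, Chen and Wu [2] is a priority-first trellis search that returns a maximum-likelihood codeword. Shieh, Chen and Han [1] added early elimination to it and carried out a comparison like Forney's. At the cutoff rate of the binary symmetric channel (BSC), they suggested windows of two constraint lengths for rate $1/2$ and one constraint length for rate $1/3$. The analysis was continued in [3]–[5]. For rate $1/2$, the figures in [4] are about $2.2$ on the BSC and $3$ on the Gaussian channel.

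These are sufficient conditions for a random ensemble. They leave open whether a specially designed code could work with a much shorter window, and we know of no earlier lower bound that covers all codes. The question differs from the usual reliability problem, because the transmitted path can be eliminated by a competitor that would have lost by the end of the block.

In this paper, we study the best exponent $E^*$ for which error probability $e^{-n\Delta E^*}$ is attainable on the BSC, where $n$ is the number of bits per branch. The class of codes and the limit are specified in Section II. Let $R_0\le R<C$, where $R_0$ is the cutoff rate, and let $\rho$ solve $E_0(\rho)=\rho R$, where $E_0$ is Gallager's function. Theorems 1 and 2 show that

$$E^*\le E_U\triangleq\rho(\log2-R)-\log(1-\epsilon)\qquad\text{and}\qquad E^*\le7\gamma\Big(1+\frac{2\gamma}{\epsilon}\Big),\quad \gamma\triangleq\frac{C-R}{1-2\epsilon}.$$

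Theorem 3 shows that $E^*\sim E_U$ when $\epsilon\to0$ and $C-R\gg\epsilon\log\log(1/\epsilon)$. The first bound comes from the observation that a successful decoder must be able to count channel errors. The matching codes spend a vanishing fraction of their redundancy on counting errors without locating them.

Two consequences follow. First, the usual random ensemble is optimal within a constant factor when $\epsilon$ is bounded away from zero, but it can lose an unbounded factor as $\epsilon\to0$. Second, at the cutoff rate, the shortest window that preserves the exponent $E_c(R)$ is of order $\sqrt\kappa/(1-\kappa)$ constraint lengths, where $\kappa$ is the rate in bits.

The proofs borrow several tools. Noise bursts are used in the converses of Viterbi [7] and Jacobs and Berlekamp [8], and we handle them by Haroutunian's change of measure [9]. Bounding a transport cost by entropy production is an idea of Otto and Villani [10]. The ensemble bound uses Gallager's method [11], as does [1], and our branch labels lie in a tensor product code of Wolf [12].

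Section II fixes the model, and Section III gives three deterministic properties of early elimination. Section IV derives the lower bounds on the window, and Section V constructs the codes. Section VI gives numerical values, and Section VII lists what remains open. Logarithms are natural.

## II. Preliminaries

### A. System Model and the MLSDA

An $(n,k,m)$ *trellis code* has nodes at levels $0,\dots,L+m$, with a single node at level $0$. Each node at a level below $L$ has $2^k$ outgoing branches with distinct labels in $\{0,1\}^n$. Each node at levels $L,\dots,L+m-1$ has one outgoing branch. The code may be nonlinear or time-varying, and the number of states is unrestricted. Terminated convolutional codes with delay-free encoders of memory order $m$ are examples.

A uniformly chosen path is sent over a BSC with crossover probability $0<\epsilon<1/2$. On this channel the MLSDA metric is proportional to Hamming distance. We therefore let $\mu_\ell(\boldsymbol x)$ be the distance between the first $\ell$ labels of a path $\boldsymbol x$ and the received word. For the transmitted path, this quantity is written $M_\ell$.

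The decoder of [1] starts with the origin in the Open Stack and $\ell_{\max}=0$. It repeats the following steps.

*Step 1. Remove a path of least metric, the top path, from the Open Stack. If its level is $L+m$, output it and stop.*

*Step 2. If its level is at most $\ell_{\max}-\Delta$, eliminate it and return to Step 1.*

*Step 3. Otherwise expand it: mark its end node as closed, raise $\ell_{\max}$ to its level if necessary, and insert its successors that do not end at closed nodes. Of two open paths to the same node, keep one with the least metric.*

Ties may be broken by any rule that uses only the history of the search and independent random coins. Let $P_e$ be the probability that the output is not the transmitted path.

### B. Error Exponents

Write $h$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary divergence. Put

$$\lambda=\log\frac{1-\epsilon}{\epsilon},\qquad \beta=1-2\epsilon,\qquad \bar R=\log2-R,\qquad \Gamma=C-R,\qquad N=n\Delta,$$

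where $C=\log2-h(\epsilon)$. Gallager's function is

$$E_0(\rho)=\rho\log2-(1+\rho)\log\big[\epsilon^{1/(1+\rho)}+(1-\epsilon)^{1/(1+\rho)}\big].$$

We assume throughout that $R_0=E_0(1)\le R<C$. Then $E_0(\rho)=\rho R$ has a unique root $\rho\in(0,1]$, and $E_c(R)=\rho R$.

A sequence of codes and windows is *admissible* if $n$ and $k$ are fixed, $(k/n)\log2\ge R$, and

$$\Delta\to\infty,\qquad m+\Delta=o(L),\qquad \log L=O(\log\Delta).$$

Define $E^*=E^*(R,\epsilon)$ as the supremum of $\limsup(-N^{-1}\log P_e)$ over all admissible sequences. In particular, an admissible sequence with the maximum-likelihood performance $P_e\le e^{-(1-o(1))n(m+1)E_c(R)}$ must satisfy

$$\liminf\frac{\Delta}{m+1}\ge\frac{E_c(R)}{E^*}.\tag{1}$$

Let $u=e^{-\lambda/(1+\rho)}$ and $\theta=\rho\lambda/(1+\rho)$, so that $(1-\epsilon)u=\epsilon e^\theta$. Define

$$E_L\triangleq\log(1-\epsilon+\epsilon e^\theta)=\log(1-\epsilon)+\log(1+u).$$

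The equation for $\rho$ gives

$$\rho\bar R=E_L+\rho\log(1+u),\qquad E_U=(1+\rho)\log(1+u).\tag{2}$$

For $q_\rho=u/(1+u)$ we have $h(q_\rho)=\log(1+u)+q_\rho\lambda/(1+\rho)$, and hence

$$d(q_\rho\|\epsilon)=\rho\,[h(q_\rho)-\bar R].\tag{3}$$

Thus $h(q_\rho)>\bar R$. By concavity of $h$,

$$\Gamma\le h(q_\rho)-h(\epsilon)\le\lambda(q_\rho-\epsilon)=\lambda(1-\epsilon)(1-e^{-E_L})\le\lambda E_L.\tag{4}$$

We also use the standard *change of measure*. Suppose an event has probability bounded away from zero when the crossover probability on $a$ specified positions is changed to $q$. Then its actual probability is at least $e^{-a\,d(q\|\epsilon)-o(a)}$ as $a\to\infty$. This follows from the law of large numbers for the log-likelihood ratio.

## III. Properties of the Early Elimination Scheme

The metrics of successive top paths never decrease. After the first expansion, the Open Stack always holds a path at level $\ell_{\max}+1$, so the search reaches every level. For $v<L+m$, let $D_v$ be the metric of the first path expanded at level $v$. It is nondecreasing in $v$ and has three further properties.

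**(P1)** *$D_v$, and the path that attains it, are determined by the first $v$ levels of the code, the first $nv$ received bits and the coins.*

Indeed, no later branch has been examined when that path is selected.

**(P2)** *If decoding is correct, then $M_{v-\Delta}\le D_v\le M_v$ for $\Delta\le v<L+m$.*

The transmitted prefix of length $v$ is expanded, which gives the upper bound. The prefix of length $v-\Delta$ is also expanded. By Step 2, this happens before any expansion at level $v$, which gives the lower bound.

**(P3)** *Let $\boldsymbol x$ be a path of length $v<L+m-\Delta$ whose node at level $\ell_0\le v$ is expanded with metric at most $\mu_{\ell_0}(\boldsymbol x)$. If $\mu_\ell(\boldsymbol x)<D_{\ell+\Delta}$ for $\ell_0<\ell\le v$, then $D_v\le\mu_v(\boldsymbol x)$.*

We show by induction that the node of $\boldsymbol x$ at level $\ell$ is expanded with metric at most $\mu_\ell(\boldsymbol x)$. Consider the moment when its node at level $\ell-1$ is expanded. If the node at level $\ell$ is closed, it was expanded earlier with no larger metric. Otherwise the Open Stack now holds a path to it of metric at most $\mu_\ell(\boldsymbol x)$. That path, or a replacement that is no worse, reaches the top before any path of metric $D_{\ell+\Delta}$. At that time $\ell_{\max}<\ell+\Delta$, so it is expanded.

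## IV. Analysis of the Necessary Early-Elimination Window

Fix an admissible sequence and a constant $0<\eta<1/4$. All limits in this section are taken as $\Delta\to\infty$.

### A. A Bound from Counting Errors

If $\Delta$ consecutive branches are noiseless, (P2) says that a successful decoder knows exactly how many errors have occurred. We show that this lets it locate the errors, which is impossible after a sufficiently bad burst.

Let $q=q_\rho$, and choose a multiple $a$ of $n$ with

$$a=(1+\eta+o(1))\frac{N\bar R}{h(q)-\bar R}.$$

Divide the first $L-1$ branches into as many consecutive segments of $a+N$ bits as possible. The codeword has entropy $kL\log2$, and only $o(L)$ bits lie outside the segments. By the chain rule, some segment has conditional entropy at least $(a+N)(R-o(1))$ given the preceding code bits.

Let that segment end at level $v$, and let $\boldsymbol X$ be its first $a$ code bits. Let the side information $S$ consist of its last $N$ code bits and all code bits before it. Then

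$$H(\boldsymbol X\mid S)\ge aR-N\bar R-o(N).$$

Write $\boldsymbol Y=\boldsymbol X\oplus\boldsymbol e$ for the channel output. If these $a$ positions had crossover probability $q$, we would have

$$H(\boldsymbol X\mid S,\boldsymbol Y)\ge aR-N\bar R-a[\log2-h(q)]-o(N)=\eta N\bar R-o(N).$$

By Fano's inequality, every estimator of $\boldsymbol X$ from $(S,\boldsymbol Y)$, randomized or not, would then err with probability bounded away from zero. The change of measure and (3) show that its actual error probability is at least

$$\exp\{-(1+\eta)\rho\bar RN-o(N)\}.\tag{5}$$

We now build an estimator from the decoder. Draw the coins, and draw a BSC noise pattern $\boldsymbol e_0$ for the positions before the segment. For $\boldsymbol y\in\{0,1\}^a$, form a received prefix from three parts: the earlier code bits plus $\boldsymbol e_0$, then $\boldsymbol y$, then the last $N$ code bits without noise. Let $\Phi(\boldsymbol y)$ be the resulting value of $D_v-|\boldsymbol e_0|$, where $|\cdot|$ is Hamming weight. By (P1), the estimator can compute $\Phi$.

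Let $\pi=\Pr\{\Phi(\boldsymbol X\oplus\boldsymbol e)\ne|\boldsymbol e|\}$. In a real transmission, the last $N$ positions of the segment are noiseless with probability $(1-\epsilon)^N$. In that case $M_{v-\Delta}=M_v$, so (P2) gives

$$P_e\ge(1-\epsilon)^N\pi.\tag{6}$$

Write $\boldsymbol y^j$ for $\boldsymbol y$ with bit $j$ flipped. The estimator declares $e_j=1$ exactly when $\Phi(\boldsymbol Y^j)<\Phi(\boldsymbol Y)$. It succeeds if $\Phi$ returns the correct weight for $\boldsymbol e$ and for every $\boldsymbol e^j$. One flip changes the probability of a noise pattern by a factor of at most $e^\lambda$. The estimator therefore errs with probability at most $(1+ae^\lambda)\pi$. Combining this with (5) and (6), and letting $\eta\to0$, proves the first bound.

**Theorem 1.** *For every BSC and $R_0\le R<C$,*

$$E^*\le E_U=\rho(\log2-R)-\log(1-\epsilon).$$

### B. A Bound from Entropy Production

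The term $-\log(1-\epsilon)$ does not vanish at capacity. For a bound that does, we must find a competitor that wins despite the noise in the window. The output of a reliable code near capacity has almost maximal entropy. We use this to imitate additional channel noise with fewer bit flips than the channel would make.

We may pass to a subsequence on which $P_e\to0$, since otherwise the exponent is zero.

*1) Parameters.* We have the expansions

$$C=\sum_{i\ge1}\frac{\beta^{2i}}{2i(2i-1)},\qquad R_0=\sum_{i\ge1}\binom{2i}{i}\frac{\beta^{2i}}{2i\,4^i}.$$

Since $\binom{2i}{i}4^{-i}\ge1/(2i-1)$ for $i\ge2$, they give $\Gamma\le\beta^2/4$. Put

$$\gamma=\Gamma/\beta,\qquad T=2\Gamma/\beta^2\le\tfrac12,\qquad p_\tau=\tfrac12(1-\beta e^{-2\tau}),\qquad q=p_T,\qquad s=q-\epsilon.$$

Then $s=2\gamma(1-e^{-2T})/(2T)$ lies in $[5\gamma/4,\,2\gamma]$. Let $\phi=(1+\eta)\gamma<s$. Choose a multiple $a$ of $n$ with

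$$a=(1+\eta+o(1))\frac{qN}{s-\phi},\tag{7}$$

so that $a>N$. Let $K=\lceil a^{2/3}\rceil$.

*2) A segment with nearly uniform output.* Divide the first $L-\Delta-1$ branches into as many consecutive segments of $a$ bits as possible. Divide each segment into $O(\sqrt a)$ consecutive cells of at most $\sqrt a$ bits. The error counts in the cells of one segment have joint entropy $o(a)$.

By Fano's inequality, the whole received word has entropy at least

$$nL[R+h(\epsilon)-o(1)]=nL[\log2-\Gamma-o(1)].$$

Apply the chain rule to the segment outputs together with their cell counts. Some segment output $\boldsymbol Y$ then satisfies

$$H(\boldsymbol Y\mid S)\ge a[\log2-\Gamma-o(1)],\tag{8}$$

where $S$ now consists of the outputs and cell counts of all earlier segments. Let this segment end at level $v$.

*3) Imitating noise.* Given $S$, let $f_\tau$ be the conditional law of $\boldsymbol Y$ when the segment has crossover probability $p_\tau$. Then

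$$\frac{\partial f_\tau(\boldsymbol y)}{\partial\tau}=\sum_{j=1}^a\big[f_\tau(\boldsymbol y^j)-f_\tau(\boldsymbol y)\big],\qquad \frac{f_\tau(\boldsymbol y^j)}{f_\tau(\boldsymbol y)}\ge\frac{p_\tau}{1-p_\tau}.\tag{9}$$

Consider the continuous-time Markov chain that flips bit $j$ of $\boldsymbol y$ at rate $[1-f_\tau(\boldsymbol y^j)/f_\tau(\boldsymbol y)]^+$. Under the law $f_\tau$, its net flow from $\boldsymbol y^j$ to $\boldsymbol y$ is $f_\tau(\boldsymbol y^j)-f_\tau(\boldsymbol y)$. Started from $f_0$, it therefore has law $f_\tau$ at every time $\tau$.

The mean flip rate of bit $j$ is $\xi_j=\sum_{\boldsymbol y}[f_\tau(\boldsymbol y)-f_\tau(\boldsymbol y^j)]^+$, which is a total variation distance. By (9) and Pinsker's inequality,

$$\frac{\partial H(f_\tau)}{\partial\tau}=\sum_j\sum_{\boldsymbol y}f_\tau(\boldsymbol y)\log\frac{f_\tau(\boldsymbol y)}{f_\tau(\boldsymbol y^j)}\ge2\sum_j\xi_j^2.$$

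By (8), the total increase of entropy, averaged over $S$, is at most $a(\Gamma+o(1))$. The Cauchy–Schwarz inequality bounds the expected number of flips up to time $T$ by

$$\sqrt{aT\cdot a(\Gamma+o(1))/2}=a(\gamma+o(1)).\tag{10}$$

*4) Two paths with the same output.* Send a random path $\boldsymbol x'$ over the actual channel, which produces $S$ and $\boldsymbol Y$. Run the chain from $\boldsymbol Y$ for time $T$, and call the result $\tilde{\boldsymbol Y}$. Let $\boldsymbol r$ be the earlier outputs followed by $\tilde{\boldsymbol Y}$.

Let $Q$ be the law of a transmission in which the chosen segment has crossover probability $q$. The pair $(S,\tilde{\boldsymbol Y})$ has the law that $(S,\boldsymbol Y)$ has under $Q$. Draw a path $\boldsymbol x$ from the $Q$-conditional law of the transmitted path given this pair. Then $(\boldsymbol x,\boldsymbol r)$ has law $Q$. Relative to $\boldsymbol r$, the two paths have equal error counts in every earlier cell.

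By (9), the chain can be realized by thinning independent Poisson clocks of rate $(1-2p_\tau)/(1-p_\tau)$, one for each position. This rate is the derivative of $-\log(1-p_\tau)$. A position is therefore initially correct and never visited by its clock with probability $1-q$. Hence the disagreements of $\boldsymbol x'$ with $\tilde{\boldsymbol Y}$ are contained in an i.i.d. Bernoulli$(q)$ pattern. Those of $\boldsymbol x$ form such a pattern.

Let $G_j$ be the number of disagreements of $\boldsymbol x$ with the first $j$ bits of $\boldsymbol r$, minus the corresponding number for $\boldsymbol x'$. Before the segment, $|G_j|\le\sqrt a$, and $G$ is zero at its start. Apply Kolmogorov's maximal inequality to the Bernoulli patterns, and Markov's inequality to (10). With probability at least $1-\gamma/\phi-o(1)$, all of the following hold:

- $G_j\ge-K$ for every $j\le nv$;
- $G_{nv}\ge(s-\phi)a-K$;
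- $\boldsymbol x$ has at most $qN+K$ disagreements in the last $N$ bits of $\boldsymbol r$.

*5) Keeping the competitor alive.* The path $\boldsymbol x'$ could itself be eliminated, so we give it a small lead. Flip $\boldsymbol r$ at the first $K$ positions where $G$ decreases, or at all such positions if there are fewer. The new walk has no downward step until $K$ flips have been made. From then on it is at least $-K+2K$. It is therefore positive from the first position where the two codewords differ.

Regard $\boldsymbol x$ as transmitted and the modified prefix as received. Let $\ell_0$ be the level at which the paths first separate. Their next labels are distinct, so

$$\mu_\ell(\boldsymbol x')<M_\ell\qquad(\ell_0<\ell\le v).$$

Moreover, (7) gives, for large $\Delta$,

$$M_{v-\Delta}-\mu_v(\boldsymbol x')\ge(s-\phi)a-qN-3K>0.$$

If decoding were correct, (P2) would give $\mu_\ell(\boldsymbol x')<D_{\ell+\Delta}$ for $\ell_0<\ell\le v$. Then (P3) would give $D_v\le\mu_v(\boldsymbol x')<M_{v-\Delta}$, contrary to (P2). So decoding fails, whatever the later outputs and the coins may be.

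*6) The probability of failure.* We have shown that, with $Q$-probability bounded away from zero, the received prefix is within $K$ flips of one that forces failure. Undoing the flips costs a factor of at most $(nv+1)^Ke^{\lambda K}$ in actual probability. This is $e^{o(N)}$, because $\log L=O(\log\Delta)$. The change of measure now yields $P_e\ge e^{-a\,d(q\|\epsilon)-o(N)}$.

Since $\epsilon<q<1/2$, Taylor's theorem gives $d(q\|\epsilon)\le s^2/[2\epsilon(1-\epsilon)]\le s^2/\epsilon$. Letting $\eta\to0$ in (7), we obtain

$$E^*\le\frac q\epsilon\cdot\frac{s^2}{s-\gamma}\le\Big(1+\frac{2\gamma}\epsilon\Big)\frac{25\gamma}{4}.$$

This proves the second bound.

**Theorem 2.** *For every BSC and $R_0\le R<C$, with $\gamma=(C-R)/(1-2\epsilon)$,*

$$E^*\le7\gamma\,(1+2\gamma/\epsilon).$$

## V. Codes That Approach the Necessary Window

### A. Random Coding with Restricted Branch Labels

Let $V\subseteq\{0,1\}^n$ be a linear code of dimension at least $k$, and let $m\ge1$. The *$V$-ensemble* maps the inputs $\boldsymbol b_\ell\in\{0,1\}^k$ to the labels $\sum_{i=0}^m\boldsymbol b_{\ell-i}\mathbb G_{\ell,i}$. The $k\times n$ matrices $\mathbb G_{\ell,i}$ are independent and have uniformly random rows in $V$, except that $\mathbb G_{\ell,0}$ is conditioned to have rank $k$. We call the case $V=\{0,1\}^n$ the *usual ensemble*. Let $\bar P_e$ denote the ensemble average of $P_e$.

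For $0<\sigma\le1$, $0<z\le1$ and the noise $\boldsymbol e$ on one branch, define

$$W(\boldsymbol e)=\frac{2^k}{|V|}\sum_{\boldsymbol c\in V}z^{|\boldsymbol e\oplus\boldsymbol c|},\qquad A=\mathbb E\big[z^{-\sigma|\boldsymbol e|}W(\boldsymbol e)^\sigma\big],\qquad B=\mathbb E\big[W(\boldsymbol e)^\sigma\big].$$

Describe each path by its difference from the transmitted one. We claim that a decoding error implies one of two events.

1. A path leaves the zero state at level $i$, first returns at level $j$, and gains metric at most $M_j-M_i$ in between.
2. For some $i<\ell$, a path leaves the zero state at level $i$, stays away through level $\ell+\Delta$, and gains metric at most $M_\ell-M_i$ in between.

Suppose the first event does not occur. Then each transmitted prefix is the unique best path to its node, so it is never lost in Step 3. If no such prefix is eliminated, the output is correct.

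Suppose instead that the prefix of length $\ell$ is eliminated. Then a path that does not extend it has been expanded at level $\ell+\Delta$ with metric at most $M_\ell$. Let $i$ be the last level at which that path is in the zero state. Its metric there is at least $M_i$, and would exceed $M_\ell$ if $i\ge\ell$. Thus $i<\ell$, and the second event occurs.

Along a path of either kind the labels are independent. The first is uniform on $V\setminus\{\boldsymbol0\}$, so its probabilities are at most $2/|V|$. The others are uniform on $V$. There are at most $2^{k(j-i-m)}$ paths of the first kind and $2^{k(\ell+\Delta-i)}$ of the second.

Given the noise, apply $\mathbf 1\{\mu\le M\}\le z^{\mu-M}$, the union bound, and $\min(1,y)\le y^\sigma$. Averaging over the noise bounds the two events, for fixed levels, by $2\cdot2^{-\sigma km}A^{j-i}$ and $2A^{\ell-i}B^\Delta$. Consequently,

$$A\le1\quad\Longrightarrow\quad\bar P_e\le2(L+m)^2\big(2^{-\sigma km}+B^\Delta\big).\tag{11}$$

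For the usual ensemble,

$$B=\big[2^{k-n}(1+z)^n\big]^\sigma,\qquad A=(1-\epsilon+\epsilon z^{-\sigma})^nB.\tag{12}$$

If its rate is $R$, the choice $\sigma=\rho$, $z=u$ gives $A=1$ and $B=e^{-nE_L}$ by (2). Taking $m$ to be a large multiple of $\Delta$ shows that $E^*\ge E_L$. Continuity extends this to irrational $R/\log2$.

In the other direction, (4) gives $\gamma\le\lambda E_L/\beta$. If $\gamma\le\epsilon$, Theorem 2 gives $E^*\le21\gamma$. If $\gamma>\epsilon$, Theorem 1 gives $E^*\le2E_L-2\log(1-\epsilon)\le2E_L+4\gamma$. Since $\lambda/\beta\ge2$, we obtain the following.

**Corollary 1.** *For every BSC and $R_0\le R<C$,*

$$E_L\le E^*\le\frac{21\lambda}{1-2\epsilon}\,E_L.$$

*Thus the usual ensemble is optimal within a constant factor when $\epsilon$ is bounded away from zero, and within a factor $O(\log(1/\epsilon))$ as $\epsilon\to0$.*

### B. Labels That Count Errors

Now let $\epsilon\to0$, and let $R=R(\epsilon)\in[R_0,C)$ satisfy

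$$\Gamma/(\epsilon\log\lambda)\to\infty.\tag{13}$$

Fix $0<\eta<1/2$ and put $\sigma=(1-\eta)\rho$. For all small $\epsilon$, we will find $n,k,V,z$ with rate at least $R$ such that

$$A\le1,\qquad B\le e^{-(1-2\eta)nE_U}.\tag{14}$$

By passing to subsequences, it suffices to treat the case $\theta\to\infty$ and the case of bounded $\theta$.

*1) The case $\theta\to\infty$.* Here $u\to0$ and $\epsilon=o(u)$. By (2), $E_U=\Theta(u)$ and $\rho\bar R\sim E_U$. Take the usual ensemble with rate in $[R,R+u^2]$, and let $z=u^{1+\eta}$. Both $z$ and $\epsilon z^{-\sigma}=\epsilon e^{(1-\eta^2)\theta}$ are $o(u)$. By (12), both $n^{-1}\log A$ and $n^{-1}\log B$ equal $-(1-\eta+o(1))E_U$. This gives (14).

*2) The case of bounded $\theta$.* By (4), $\Gamma=O(\lambda\epsilon\theta)$. With (13) and the definition of $\theta$, this gives

$$\frac{\log\lambda}{\lambda}=o(\theta),\qquad \rho\le\frac{2\theta}{\lambda}.\tag{15}$$

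Let $t=\lceil c\log\lambda\rceil$, where the constant $c$ is chosen below, and let $g=2^t-1$. We use the binary BCH code of length $g$ with minimum distance at least $2t+1$, which has at most $t^2$ parity checks [13, Ch. 9]. Put

$$n=g\Big\lceil\frac{\log\lambda}{g\epsilon}\Big\rceil,\qquad \nu=n\epsilon=\log\lambda+o(1),\qquad k=\Big\lceil\frac{nR}{\log2}\Big\rceil,\qquad z=\frac{\eta^{1/\sigma}}{n}.$$

Split the $n$ positions into $g$ equal groups. Define $V$ as the set of words whose $g$ group parities form a BCH codeword. Since $n\bar R\ge nh(\epsilon)\ge\nu\lambda$, we have $\dim V\ge n-t^2\ge k$ for small $\epsilon$.

Let $w(\boldsymbol e)$ be the least weight in $\boldsymbol e\oplus V$. Call $\boldsymbol e$ *regular* if it has at most $t$ errors and no two lie in the same group. Its vector of group parities then has weight $|\boldsymbol e|$ and is a BCH coset leader, so $w(\boldsymbol e)=|\boldsymbol e|$. On a branch with regular noise, no path gains less metric than the transmitted one.

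Since $nz\le1$, the sum defining $W$ is at most $\sum_{i\ge w(\boldsymbol e)}(nz)^i/i!\le e\,(nz)^{w(\boldsymbol e)}$. Also $2^k/|V|\le2^{t^2+1}e^{-n\bar R}$, and $\sigma t^2=o(\nu\theta^2)$ by (15). Therefore, uniformly in $\boldsymbol e$,

$$W(\boldsymbol e)^\sigma\le e^{-\sigma n\bar R+o(\nu\theta^2)}\,\eta^{w(\boldsymbol e)}.\tag{16}$$

Next, $\log n=\lambda+O(\log\log\lambda)$, so (15) gives

$$n^\sigma=e^{(1-\eta)\theta}+o(\theta^2).\tag{17}$$

In particular, $n^\sigma\le c_1$ for small $\epsilon$, with a constant $c_1\ge1$ that does not depend on $c$.

Suppose the bits of $\boldsymbol e$ are i.i.d. with any mean at most $c_1\epsilon$. Then $\Pr\{|\boldsymbol e|>t\}\le e^{2c_1\nu-t}$ by the Chernoff bound. Two errors share a group with probability at most $(c_1\nu)^2/g$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[\eta^{-|\boldsymbol e|}\mathbf 1\{\boldsymbol e\text{ not regular}\}\big]\le\Big[e^{c_1\nu/\eta^2}\Big(e^{2c_1\nu-t}+\frac{(c_1\nu)^2}{g}\Big)\Big]^{1/2}\le\lambda^{-3},\tag{18}$$

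once $c$ is large enough in terms of $c_1$ and $\eta$.

To bound $A$, note that $z^{-\sigma}=n^\sigma/\eta$. Tilting the noise law by $n^{\sigma|\boldsymbol e|}$ gives i.i.d. bits of mean at most $c_1\epsilon$. By (16) and (18),

$$A\le e^{-\sigma n\bar R+o(\nu\theta^2)}(1-\epsilon+\epsilon n^\sigma)^n(1+\lambda^{-3}).$$

By (2), $n\rho\bar R\ge nE_L=\nu(e^\theta-1)-o(\nu\theta^2)$. By (15), $\lambda^{-3}=o(\nu\theta^2)$. Using (17) and comparing power series term by term,

$$\begin{aligned}\log A&\le-\nu\big[(1-\eta)(e^\theta-1)-(e^{(1-\eta)\theta}-1)\big]+o(\nu\theta^2)\\&\le-\big[\tfrac12\eta(1-\eta)-o(1)\big]\nu\theta^2<0.\end{aligned}$$

To bound $B$, apply (18) to the untilted noise. This gives $\mathbb E\,\eta^{w(\boldsymbol e)}\le e^{-(1-\eta)\nu}+\lambda^{-3}$. By (16),

$$-\log B\ge(1-\eta)(n\rho\bar R+\nu)-o(\nu)=(1-\eta-o(1))\,nE_U.$$

This completes the proof of (14). Together with (11) and Theorem 1, it yields the following.

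**Theorem 3.** *Let $\epsilon\to0$ with $R_0\le R<C$ and $(C-R)/(\epsilon\log\log(1/\epsilon))\to\infty$. For each $0<\eta<1/2$ and all sufficiently small $\epsilon$, there is a $V$-ensemble of rate at least $R$ such that, for all $L,m,\Delta\ge1$,*

$$\bar P_e\le2(L+m)^2\Big[e^{-(1-\eta)nmE_c(R)}+e^{-(1-2\eta)n\Delta E_U}\Big].$$

*In particular, $E^*/E_U\to1$.*

These codes thus approach the maximum-likelihood exponent and the best window exponent at the same time. The condition on $C-R$ is nearly necessary: if $C-R=o(\epsilon)$, Theorem 2 gives $E^*=o(\epsilon)$, whereas $E_U\ge\epsilon$.

### C. Comparison with the Usual Ensemble

To show that restricting the labels gives a real gain, we need a lower bound on $\bar P_e$ for the usual ensemble. Take admissible parameters with $m\to\infty$. Let $\delta<1/2$ solve $h(\delta)=\bar R$, and fix $\delta<\alpha<q<1/2$.

Let $p$ be the probability that a uniform word of length $nJ$ has weight at most $\alpha nJ$. For large fixed $J$, we have $\zeta\triangleq2^{kJ}p\ge1$ and $\alpha'\triangleq\alpha+J^{-2}<q$. Put $b=J^2+1$. Eventually $b\le\min(m,\Delta)$.

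Condition on the message, the noise, the coins and the generator matrices of the first $v$ branches, where $v=O(\Delta)$. By (P1), this fixes the first path expanded at level $v$. Extend it by one input whose difference from the transmitted input is a fixed nonzero vector, and then by $J$ blocks of $J$ arbitrary inputs. Let $Z$ count the extensions that gain metric at most $\alpha nJ$ in each block.

Throughout these blocks the difference states are nonzero, so $\mathbb EZ=\zeta^J$. Two extensions that separate in block $i$ have distinct nonzero difference states afterwards. Their labels in the later blocks are therefore independent. Hence

$$\mathbb EZ^2\le\zeta^J\Big(1+\sum_{i=1}^J2^{kJ}\zeta^{J-i}\Big)\le(J+1)2^{kJ}\zeta^{2J},$$

and $\Pr\{Z>0\}\ge2^{-kJ}/(J+1)$.

If $Z>0$, then $D_{v+b}\le D_v+\alpha'nb$. Otherwise a counted extension would satisfy the hypothesis of (P3), whose conclusion would give a contradiction. Repeat this argument from $D_0=0$. For every noise pattern,

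$$D_v\le\alpha'n(v+b)\quad\text{with probability at least }e^{-O((v+b)/J)}.$$

Let $\ell$ be the least integer with $q\ell>\alpha'(\ell+\Delta+b)$. The event $M_\ell\ge qn\ell$ has probability $e^{-n\ell\,d(q\|\epsilon)-o(N)}$. Together with the displayed event for $v=\ell+\Delta$, it causes an error by (P2). Letting $J\to\infty$ and then $\alpha\downarrow\delta$,

$$\limsup_{\Delta\to\infty}\Big(-\frac1N\log\bar P_e\Big)\le\frac{\delta\,d(q\|\epsilon)}{q-\delta}.\tag{19}$$

Now let $\epsilon\to0$ with $\Gamma=o(\epsilon\lambda)$. Since $h(\delta)-h(\epsilon)=\Gamma$, we have $\delta\sim\epsilon$ and $\delta-\epsilon\sim\Gamma/\lambda$. For $q=2\delta-\epsilon$, the right side of (19) is at most $(2+o(1))\Gamma/\lambda$. Since $E_U\ge\epsilon$, we obtain the following.

**Corollary 2.** *Let $\epsilon\to0$ with $\epsilon\log\lambda\ll C-R\ll\epsilon\lambda$. The codes of Theorem 3 attain window exponent $(1-o(1))\epsilon$. The usual ensemble, with any $n,k$ of rate at least $R$ and with $m\to\infty$, has window exponent at most $(2+o(1))(C-R)/\lambda$.*

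For example, let $C-R=\epsilon\log^2\lambda$. To reach the same average error probability, the usual ensemble then needs a window longer by a factor of at least $(\frac12-o(1))\lambda/\log^2\lambda$. By Corollary 1, no choice of code makes this factor larger than $O(\lambda)$.

## VI. Numerical Values of the Necessary Window at the Cutoff Rate

Let $R=R_0=\kappa\log2$, the operating point used in [1]. Then $\rho=1$. By (1) and Theorem 1, every admissible sequence that attains the exponent $E_c(R)$ satisfies

$$\liminf\frac{\Delta}{m+1}\ge\frac{\kappa}{1-\kappa-\log_2(1-\epsilon)}.\tag{20}$$

| Rate $\kappa$ | $1/3$ | $1/2$ | $2/3$ | $3/4$ | $7/8$ |
|---|---|---|---|---|---|
| Crossover probability $\epsilon$ | 0.0954 | 0.0449 | 0.0172 | 0.0090 | 0.0021 |
| Bound (20), rounded down | 0.41 | 0.88 | 1.86 | 2.85 | 6.83 |

Asymptotically, neither of the two windows suggested in [1] can be shortened by a factor of $2.5$ without losing the exponent $E_c(R)$. At rate $3/4$, two constraint lengths are too few for every code. As $\kappa\to1$, the bound is asymptotic to $1/(1-\kappa)$. Theorem 3 attains this value with a vanishing relative loss in the exponent.

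The order of the best window can be found at every $\kappa$. At the cutoff rate,

$$E_L=\log\frac{1+u}{1+u^2},\qquad R=\log\Big[1+\Big(\frac{1-u}{1+u}\Big)^2\Big],\qquad \bar R=\log\frac{(1+u)^2}{1+u^2}.$$

These are of order $u(1-u)$, $(1-u)^2$ and $u$, respectively. For $u\le1/2$, we have $E_U=2\log(1+u)=O(E_L)$. For $u\ge1/2$, the factor in Corollary 1 is bounded. Hence $E^*=\Theta(E_L)$. The necessary ratio $E_c/E^*$ and the sufficient ratio $E_c/E_L$ are therefore both

$$\Theta\Big(\frac{\sqrt\kappa}{1-\kappa}\Big),\qquad0<\kappa<1,$$

with absolute implied constants.

## VII. Concluding Remarks and Future Work

We have bounded how far the choice of code can shorten the early-elimination window on the BSC between the cutoff rate and capacity. The bound is asymptotically exact for small crossover probabilities, outside a thin strip next to capacity. In part of that range, restricting the branch labels improves on the usual ensemble by an unbounded factor.

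The exact value of $E^*$ for a fixed channel remains open, as does the extension to soft decisions. The results concern exponents, so they do not bound the window of a particular short code. They also do not show that the new codes need less computation, since those codes may keep many paths of equal metric. Finding the best trade-off between window length and stack size is a natural next step.
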